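# Oracle Complexity of Pseudo-Convex Equilibrium Problems with a Saddle-Point Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium problems on a convex set of diameter $D$ are studied. The bifunction is $G$-Lipschitz in each variable, and differentiable and pseudo-convex in the second one. The number of first-order queries needed to satisfy Ky Fan's inequality up to $\varepsilon$ is estimated in terms of $Q=GD/\varepsilon$, uniformly in the dimension. For bifunctions with a saddle point on the diagonal this number is of exact order $Q^4$. For skew-symmetric bifunctions it is at least of order $Q^3$, although the exponent is 2 both for convex skew-symmetric bifunctions and for pseudo-convex minimization. When the gradient-restriction is monotone, the exponent 3 is attained up to powers of the logarithms of $Q$ and of a flatness parameter. The lower estimates hold for randomized methods.

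**Key words:** Equilibrium problem, saddle-point potential, skew-symmetry, pseudo-convexity, oracle complexity

## 1. Statement of problem

We look for a point $v^*\in\Omega$ such that

$$v^*\in\mathrm{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\},\tag{1}$$

where $\Omega$ is a convex compact subset of a Euclidean space, of diameter at most $D$. Put $\Psi(v,w)=\Phi(v,w)-\Phi(v,v)$ and

$$\mathrm{gap}(v)=-\min_{w\in\Omega}\Psi(v,w).\tag{2}$$

The solutions of (1) are the zeros of (2). A point $v\in\Omega$ with $\mathrm{gap}(v)\le\varepsilon$ is called an $\varepsilon$-solution.

Throughout the paper $Q=GD/\varepsilon\ge2$, and $U$ is an open convex set containing all points within distance $\varepsilon/G$ of $\Omega$. The following two conditions are always assumed.

**(A1)** The function $\Psi$ is defined on $U\times U$ and is $G$-Lipschitz in each variable.

**(A2)** The gradient $\nabla_w\Psi$ exists and is continuous, and $\Psi$ is pseudo-convex in $w$:

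$$\Psi(v,w')<\Psi(v,w)\quad\text{implies}\quad\langle\nabla_w\Psi(v,w),w'-w\rangle<0.\tag{3}$$

A *query* at $(v,w)\in U\times U$ returns $\Psi(v,w)$ and $\nabla_w\Psi(v,w)$. A method knows $\Omega,U,G,D,\varepsilon$, and only its queries are counted. The letters $c,C,Q_0$ denote positive absolute constants.

We use the terminology of Antipin [3]. The operator $F(v)=\nabla_w\Psi(v,w)|_{w=v}$ is the *gradient-restriction*.

**DEFINITION 1.** *The function $\Psi$ is skew-symmetric if*

$$\Psi(v,w)+\Psi(w,v)\le0\qquad\forall v,w\in\Omega.\tag{4}$$

*It is a saddle-point potential if some $v^*\in\Omega$ satisfies*

$$\Psi(v,v^*)\le0\le\Psi(v^*,w)\qquad\forall v,w\in\Omega.\tag{5}$$

Functions satisfying (4) are also known as monotone bifunctions.

**DEFINITION 2.** *The flatness parameter is*

$$\eta=\min\{|F(v)|\mid v\in\Omega,\ \mathrm{gap}(v)\ge\varepsilon/4\},\tag{6}$$

*with $\eta=G$ if this set is empty.*

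By compactness and (3), $0<\eta\le G$.

In [3] the gradient approach was carried beyond monotone operators by replacing convexity with pseudo-convexity and relying on the saddle property (5). We ask what these relaxations cost. In optimization, where $\Psi(v,w)=p(w)-p(v)$, the first of them is free: $CQ^2$ normalized gradient steps suffice for pseudo-convex $p$ [16, 11, 10], and $cQ^2$ queries are needed even for convex $p$ [15]. For equilibrium problems the answer is different. The table gives the numbers of queries for $Q\ge Q_0$ and unrestricted dimension.

| Conditions besides (A1), (A2) | Necessary | Sufficient | Source |
|---|---|---|---|
| (4) and convexity in $w$ | $cQ^2$ | $CQ^2\ln^3Q$ | [15], Section 5 |
| $F$ monotone and $\eta\ge G/Q^2$, with or without (4) | $cQ^3$ | $CQ^3\ln^{22}Q$ | Theorems 4, 2 |
| (4) | $cQ^3$ | $CQ^4$ | Theorems 4, 1 |
| (5), with or without convexity in $w$ | $cQ^4$ | $CQ^4$ | Theorems 3, 1 |

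The exponent is exact in every row except the third.

## 2. Relations between the classes

The upper estimates use the Minty condition: for some $v^*\in\Omega$,

$$\langle F(v),v-v^*\rangle\ge0\qquad\forall v\in\Omega.\tag{7}$$

Since $F$ is continuous, there is $v^*\in\Omega$ with $\langle F(v^*),w-v^*\rangle\ge0$ for all $w\in\Omega$. If $F$ is monotone, this point satisfies (7). In any case (3) gives the right inequality of (5), and (4) then gives the left one. A pseudo-convex function is quasi-convex [14], so $\Psi(v,v^*)\le\Psi(v,v)$ yields (7). Finally, convexity in $w$ gives $\langle F(v),w-v\rangle\le\Psi(v,w)$. We collect these facts, which are essentially contained in [3].

**PROPERTY 1.** *Condition (4) implies (5), and (5) implies (7). Monotonicity of $F$ implies (7). If $\Psi$ is skew-symmetric and convex in $w$, then $F$ is monotone.*

When $F$ is Lipschitz and (7) holds, the extragradient method reduces its residual to $\varepsilon$ in $O(\varepsilon^{-2})$ steps [7]. Under conditions of type (7), near-stationary points can be found in $O(\varepsilon^{-6})$ steps for nonsmooth weakly monotone operators [13], and in about $\varepsilon^{-4}$ steps for Lipschitz operators with a stochastic oracle [1]. These estimates do not control (2), because a pseudo-convex function may be almost flat far from its minimum.

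For quasi-convex equilibrium problems, convergence without a rate was proved in [18, 19]. The strongly quasi-convex case is surveyed in [8]. We know of no earlier lower estimate beyond $cQ^2$ for the classes in the table.

## 3. Problems with a saddle-point potential

Let $Z$ be closed and convex, and let $\pi_Z$ be the projection onto $Z$. All our methods are assembled from the process

$$z^{t+1}=\pi_Z\big(z^t-Rg^t/\sqrt T\big),\qquad |g^t|\le1,\quad t=1,\dots,T,\tag{8}$$

with $z^1\in Z$. Summing the inequalities $|z^{t+1}-u|^2\le|z^t-u|^2-2RT^{-1/2}\langle g^t,z^t-u\rangle+R^2/T$, we get the classical estimate

$$\frac1T\sum_{t=1}^T\langle g^t,z^t-u\rangle\le\frac R{\sqrt T}\qquad\forall u\in Z,\ |u-z^1|\le R.\tag{9}$$

Suppose that $y,z\in\Omega$, $0<s\le\varepsilon/G$ and $\Psi(v,z)>\Psi(v,y)+Gs$. By (3), the vector $g=\nabla_w\Psi(v,z)$ is nonzero. Applying (3) to $w'=y+sg/|g|$ gives

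$$\langle g,z-y\rangle\ge s|g|.\tag{10}$$

This observation underlies the normalized gradient method [16, 10]. We put

$$\delta=\frac{\varepsilon}{4G}=\frac D{4Q},\qquad Z(x)=\{z\in\Omega\mid|z-x|\le\delta\}.$$

**LEMMA 1.** *There is a test with at most $CQ^2$ queries that accepts or rejects a given $x\in\Omega$. An accepted point is an $\varepsilon$-solution. For a rejected point there is $y\in\Omega$ such that*

$$\mathrm{gap}(z)>\varepsilon/4,\qquad\langle F(z),z-y\rangle\ge\delta|F(z)|>0\qquad\forall z\in Z(x).\tag{11}$$

*Proof.* Let $y$ minimize $\Psi(x,\cdot)$ on $\Omega$. Run (8) with $Z=\Omega$, $R=D$, $T=\lfloor4Q^2\rfloor+1$ and the normalized gradients of $\Psi(x,\cdot)$, taking $g^t=0$ where the gradient vanishes. If $\Psi(x,z^t)>\Psi(x,y)+\varepsilon/2$ for all $t$, then (10) with $s=D/(2Q)$ contradicts (9). Hence $\min_t\Psi(x,z^t)\le\Psi(x,y)+\varepsilon/2$.

Accept $x$ if this minimum is at least $-\varepsilon/2$. Then $\mathrm{gap}(x)\le\varepsilon$. Otherwise $\Psi(x,y)<-\varepsilon/2$, so $\Psi(z,y)<-\varepsilon/4=\Psi(z,z)-G\delta$ for all $z\in Z(x)$. Now (10) gives (11). □

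The first method makes many prediction steps in $Z(x)$ and then one correction by projection onto a separating set. This pattern is that of the combined relaxation methods [12].

**THEOREM 1.** *Suppose that (A1), (A2) and (7) hold; this covers (4) and (5). Then a deterministic method finds an $\varepsilon$-solution with at most $CQ^4$ queries.*

*Proof.* Test the current point $x$ and stop if it is accepted. Otherwise run (8) with $Z=Z(x)$, $z^1=x$, $R=\delta$, $T=\lfloor64Q^2\rfloor+1$ and $g^t=F(z^t)/|F(z^t)|$. Consider the affine function

$$\ell(u)=\frac1T\sum_{t=1}^T\langle g^t,z^t-u\rangle.$$

Put $\tau=1/(8Q)=\delta/(2D)$. By (7), (11) and (9), we have $\ell(v^*)\ge0$, $\ell(y)\ge\delta$, and $\ell<\tau\delta$ on $Z(x)$.

If $z\in\Omega$ and $|z-x|\le\delta/2$, then $z+\tau(y-z)\in Z(x)$. Thus $(1-\tau)\ell(z)+\tau\delta<\tau\delta$, that is, $\ell(z)<0$. Consequently the projection $x^+$ of $x$ onto $\{u\in\Omega\mid\ell(u)\ge0\}$ satisfies

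$$|x^+-v^*|^2\le|x-v^*|^2-|x^+-x|^2\le|x-v^*|^2-\delta^2/4.$$

Replace $x$ by $x^+$ and repeat. At most $64Q^2$ points are rejected, and each tested point costs $CQ^2$ queries. □

## 4. Problems with a monotone gradient-restriction

In this section $F$ is monotone on $\Omega$. We reduce the number of outer steps from $Q^2$ to nearly $Q$. For convex minimization, acceleration of methods that solve subproblems in small balls was developed in [5].

For $\alpha>0$ and $x\in\Omega$, let $J_\alpha x$ be the unique $u\in\Omega$ with

$$\langle\alpha F(u)+u-x,w-u\rangle\ge0\qquad\forall w\in\Omega.\tag{12}$$

The resolvent $J_\alpha$ is nonexpansive, and

$$|J_\alpha x-x|\le\alpha G,\qquad|J_{2\alpha}x-x|\le2|J_\alpha x-x|.\tag{13}$$

The first inequality is (12) with $w=x$. The second follows from the identity $u=J_\alpha((x+u)/2)$ for $u=J_{2\alpha}x$.

At a rejected point a short resolvent step can be approximated at a cost independent of $\alpha$.

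**LEMMA 2.** *Suppose that $x$ is rejected, $|J_\alpha x-x|\le\delta/2$ and $0<\kappa\le1$. Then $\lceil(16Q/\kappa^2)^2\rceil$ queries produce a point of $\Omega$ within distance $\kappa\delta$ of $J_\alpha x$.*

*Proof.* Put $u=J_\alpha x$, $\tau=\kappa^2\delta/(4D)=\kappa^2/(16Q)$ and

$$\tilde F(z)=\alpha F(z)+z-x,\qquad\nu(z)=\alpha|F(z)|+\delta.$$

Let $z\in Z(x)$. Then $|\tilde F(z)|\le\nu(z)$. Monotonicity, (12) and (11) give

$$\langle\tilde F(z),z-u\rangle\ge|z-u|^2,\qquad\langle\tilde F(z),z-y\rangle\ge\delta\nu(z)-2\delta D.$$

Run (8) with $Z=Z(x)$, $z^1=x$, $R=\delta$, $T=\lceil\tau^{-2}\rceil$ and $g^t=\tilde F(z^t)/\nu(z^t)$. The point $u'=u+\tau(y-u)$ belongs to $Z(x)$, and

$$\langle g^t,z^t-u'\rangle\ge\tau\delta+\frac{(1-\tau)|z^t-u|^2-2\tau\delta D}{\nu(z^t)}.$$

By (9), the sum of the fractions over $t$ is nonpositive. Hence the mean $\bar z$ of the points $z^t$ with weights proportional to $1/\nu(z^t)$ satisfies $|\bar z-u|^2\le4\tau\delta D=\kappa^2\delta^2$. □

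High accuracy in Lemma 2 is expensive, so the outer process must be fast and must not accumulate errors. We use a variant of Halpern's iteration [9] with long memory. Put $c_s=1/(s(s+1))$ for $s\ge1$, so that $\sum c_s=1$. Given $x^0\in\Omega$, set $z^t=x^0$ for $t\le0$, and

$$x^t=\sum_{s\ge1}c_sz^{t-s}.\tag{14}$$

In particular $x^t=x^0$ for $t\le1$. For $t\ge1$ the point $z^t\in\Omega$ is an approximation of $Jx^t$, where $J:\Omega\to\Omega$ is nonexpansive. The proof below matches the weights of two iterates, an idea used for general Mann iterations in [6].

**LEMMA 3.** *Let $T\ge2$, $\Lambda=\log_2(4T)$ and $0\le N\le T$. Suppose that $|Jx^0-x^0|\le r$, $D/T\le r$, $0\le e\le r$, and $|z^t-Jx^t|\le e$ for $1\le t\le N$. Then*

$$|Jx^{N+1}-x^{N+1}|\le11\Lambda^2r.\tag{15}$$

*If $N=T$, then also*

$$|Jx^T-x^T|\le7\Lambda^2e+4\Lambda^3D/T.\tag{16}$$

*Proof.* We shall use the relations

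$$\sum_{s\ge T}c_s=\frac1T,\qquad\sum_{s\ge1}c_s\min\{s,T\}=\sum_{j=1}^T\frac1j\le\Lambda.$$

Fix $d\ge1$. In the sum $x^t-x^{t-d}=\sum_sc_s(z^{t-s}-z^{t-s-d})$, combine the term with index $s+d$ with an equally weighted part of the term with index $s$, for each $s\le d$. This gives

$$x^t-x^{t-d}=\sum_{s=1}^dc_{s+d}(z^{t-s}-z^{t-s-2d})+\sum_{s\ge1}c'_s(z^{t-s}-z^{t-s-d}).\tag{17}$$

Here $c'_s=c_s-c_{s+d}\ge0$ for $s\le d$, $c'_s=0$ for $d<s\le2d$, and $c'_s=c_s$ for $s>2d$. The total weights of the two sums are $q$ and $1-2q$, where

$$q=\frac d{(d+1)(2d+1)}\ge\frac1{6d}.$$

The function $\chi(d)=d\log_2(4T/d)$ satisfies $\chi(2d)=2\chi(d)-2d$. Therefore

$$q\chi(2d)+(1-2q)\chi(d)\le\chi(d)-1/3.\tag{18}$$

We claim that

$$|z^t-z^{t-d}|\le a\chi(d)+b\min\{T,\,T-t+d\}\qquad(t\le N,\ 1\le d\le2T)\tag{19}$$

for each of the two choices

$$(a,b)=(6r,\,0),\qquad(a,b)=(6e+3\Lambda D/T,\ D/T).$$

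We argue by induction on $t$. For $t\le0$ the left side is zero. If $T\le d\le2T$, then $\chi(d)\ge2T$ by concavity, and the right side is at least $D$. For the second choice the right side is also at least $D$ when $t-d\le0$.

In the remaining cases $d<T$, and nonexpansiveness gives $|z^t-z^{t-d}|\le|x^t-x^{t-d}|+2e'$. Here $e'=r$ for the first choice and $e'=e$ for the second. Apply the induction hypothesis to every difference in (17). The difference whose lower index is $t-d-s$ has weight at most $c_s$. Together with (18), this yields

$$|x^t-x^{t-d}|\le a\chi(d)-\frac a3+b\sum_{s\ge1}c_s\min\{T,\,T-t+d+s\}.$$

The last sum is at most $\min\{T,T-t+d\}+\Lambda$. Since $a/3=2e'+b\Lambda$ for both choices, (19) follows.

Note that $\sum_{s<T}c_s\chi(s)\le\Lambda^2$. The first choice in (19), together with (14), gives

$$|z^N-x^N|\le6\Lambda^2r+r,\qquad|x^{N+1}-x^N|\le6\Lambda r.$$

Thus $|Jx^{N+1}-x^{N+1}|\le(6\Lambda^2+12\Lambda+2)r$, which implies (15) because $\Lambda\ge3$. For $N=T$ the second choice gives $|z^T-x^T|\le a\Lambda^2+b\Lambda$, and (16) follows. □

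**THEOREM 2.** *Suppose that (A1) and (A2) hold and that $F$ is monotone on $\Omega$. Then a deterministic method, which does not need to know $\eta$, finds an $\varepsilon$-solution with at most*

$$CQ^3(\ln Q)^{21}\ln(QG/\eta)$$

*queries.*

*Proof.* Let $T\ge2$ be the least integer with $T\ge1408\,Q\log_2^5(4T)$. Then $\Lambda\le C\ln Q$ and $T\le CQ\ln^5Q$. Put

$$r=\frac\delta{22\Lambda^2},\qquad e=\frac r{28\Lambda^2},\qquad\kappa=\frac e\delta.$$

Then $4\Lambda^3D/T\le r/4$.

The method works in stages $j=0,1,\dots$. Stage $j$ uses $\alpha=2^jr/G$ and starts from a point $x^0$ with $|J_\alpha x^0-x^0|\le r$. By (13), every point of $\Omega$ is suitable for $j=0$.

For $t=1,\dots,T$, form $x^t$ by (14) and test it. Stop if it is accepted, and otherwise compute $z^t$ by the procedure of Lemma 2. By induction on $t$, estimate (15) gives $|J_\alpha x^t-x^t|\le\delta/2$, and Lemma 2 then gives $|z^t-J_\alpha x^t|\le e$. If the stage is completed, (16) shows that $|J_\alpha x^T-x^T|\le r/2$. By (13), the next stage can start from $x^T$.

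Suppose that the first point $x^1=x^0$ of stage $j$ is rejected, and put $u=J_\alpha x^0$. Then $u\in Z(x^0)$. From (6), (11) and (12),

$$\alpha\delta\eta\le\alpha\langle F(u),u-y\rangle\le\langle x^0-u,u-y\rangle\le rD.$$

Hence $2^j\le4QG/\eta$, so the method stops within $2+\log_2(4QG/\eta)$ stages. Each stage makes at most $CTQ^2\kappa^{-4}\le CQ^3\ln^{21}Q$ queries. □

## 5. Convex skew-symmetric problems

To compare the classes with one measure of accuracy, we record an estimate of (2) in the convex case. It is an application of Allen-Zhu's recursive regularization [2].

**PROPERTY 2.** *If (A1), (A2) and (4) hold and $\Psi$ is convex in $w$, then $CQ^2\ln^3Q$ queries suffice to find an $\varepsilon$-solution.*

*Proof.* Put $S=\lceil\log_2(2Q)\rceil$ and $\mu=\varepsilon/(8SD^2)$, and take $x^0\in\Omega$. For $0\le j\le S$ let

$$F_j(v)=F(v)+\sum_{i=1}^j2^i\mu(v-x^{i-1}),$$

and let $u^j$ solve the variational inequality for $F_j$ on $\Omega$. We have $|F_j|\le2G$ on $\Omega$. We construct $x^j\in\Omega$ with $|x^j-u^j|\le2^{-j}D$. This holds for $j=0$.

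The variational inequalities for $u^{j-1}$ and $u^j$, and monotonicity of $F_{j-1}$, give $\langle u^j-x^{j-1},u^{j-1}-u^j\rangle\ge0$. Hence both $|u^j-x^{j-1}|$ and $|u^j-u^{j-1}|$ are at most $|x^{j-1}-u^{j-1}|\le2^{1-j}D$.

Run (8) on $\Omega$ from $x^{j-1}$ with $R=2^{1-j}D$, $g^t=F_j(z^t)/(2G)$ and $T=\lceil(32SQ)^2\rceil$. Let $x^j$ be the mean of $z^1,\dots,z^T$. Strong monotonicity and (9) give $2^j\mu|x^j-u^j|^2\le2GR/\sqrt T\le2^{-j}\mu D^2$, as required.

By the triangle inequality, $|u^S-x^{i-1}|\le2^{2-i}D$. Thus $|F_S(u^S)-F(u^S)|\le4S\mu D=\varepsilon/(2D)$, and convexity gives $\mathrm{gap}(u^S)\le\varepsilon/2$. Finally, $\mathrm{gap}(x^S)\le\varepsilon/2+2^{-S}GD\le\varepsilon$. □

## 6. Hidden blocks

Both lower estimates use the same building blocks. They are smoothed versions of the maximum function of Nemirovski and Yudin [15], and are hidden by a random rotation as in [17, 4].

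We work in $\mathbb R^n\times\mathbb R^n$ and write $v=(x,p)$, $w=(z,y)$. The set $\Omega$ is the product of two closed unit balls, and $U$ is the product of two open balls of radius 2. Fix positive integers $k,m$ and put

$$\gamma=(2m)^{-1/2},\qquad\sigma=\gamma^2/12,\qquad\omega=\frac\sigma{1+4(k+1)m}.$$

Let $u_{ij}$ and $a_i$, where $1\le i\le k$ and $1\le j\le2m$, be an orthonormal system in $\mathbb R^n$. We call these the *hidden vectors*. The *rank* of $u_{ij}$ is $r_{ij}=(i-1)m+j$, and the rank of $a_i$ is $r_{i1}$. The vectors $e_i=\gamma\sum_ju_{ij}$ are also orthonormal.

Define

$$\varphi_i(x)=\max_q\Big\{-\sum_{j=1}^{2m}q_j\big(\langle u_{ij},x\rangle+4\omega r_{ij}\big)+\frac\omega2(1-|q|^2)\Big\},\tag{20}$$

where $q$ ranges over the probability vectors. Let $b_i(x)$ be the arithmetic mean of the $m$ smallest of the $2m$ numbers $(\langle u_{ij},x\rangle-\omega)_+$. We write $\varphi=(\varphi_1,\dots,\varphi_k)$ and $b=(b_1,\dots,b_k)$.

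**DEFINITION 3.** *A vector is $t$-blind if its inner product with every hidden vector of rank at least $t$ is less than $\omega$ in absolute value. A pair $(v,w)$ is $t$-blind if $x,p,z,y$ are $t$-blind.*

**LEMMA 4.** *(a) The functions $\varphi_i$ are convex and continuously differentiable. Their gradients are mutually orthogonal and have norm at most 1. The map $b$ is nonnegative and $2\gamma$-Lipschitz, $b(0)=0$, and*

$$\varphi_i(x)\ge-b_i(x)-\sigma.\tag{21}$$

*(b) If $x=\sum\theta_ie_i$, then $\varphi_i(x)\le-\gamma\theta_i$ and $b_i(x)=(\gamma\theta_i-\omega)_+$.*

*(c) Let $i\le k$ and $(i-1)m<t\le im$, and let $x$ be $t$-blind. Then $b_l(x)=0$ for $l\ge i$, and $\varphi_l(x)<\min\{\varphi_i(x),-\omega\}$ for $l>i$. The values $b(x)$ and $\varphi_1(x),\dots,\varphi_i(x)$ are given by formulas involving only hidden vectors of rank at most $t$.*

*Proof.* Put $T_{ij}=-\langle u_{ij},x\rangle-4\omega r_{ij}$. Then

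$$\max_jT_{ij}\le\varphi_i(x)\le\max_jT_{ij}+\omega/2.$$

The maximizer $q$ in (20) is unique, so $\nabla\varphi_i=-\sum_jq_ju_{ij}$. The function $b_i$ is a minimum of means of $m$ terms, and hence is $m^{-1/2}$-Lipschitz in the coordinates of the $i$-th block. Moreover, $\min_j\langle u_{ij},x\rangle\le b_i(x)+\omega$ and $r_{ij}\le(k+1)m$. These observations prove (a) and (b).

Let $x$ be $t$-blind. A term $T_{lj}$ of rank $t$ exceeds $-\omega-4\omega t$, while a term of larger rank is less than $-3\omega-4\omega t$. Block $i$ contains a term of rank $t$, and all later blocks have only larger ranks. This proves the inequality for $\varphi_l$.

If a block $l\le i$ has a term of rank larger than $t$, it also has one of rank $t$. Moving a positive weight $q_j$ from the former to the latter increases the linear part of (20) by more than $2\omega q_j$, and decreases the quadratic part by at most $\omega q_j$. Thus terms of rank larger than $t$ have zero weight.

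Finally, $(\langle u_{lj},x\rangle-\omega)_+=0$ whenever $r_{lj}\ge t$. Each block $l\ge i$ has at least $m$ such terms. □

**LEMMA 5.** *Suppose that to every system of hidden vectors there corresponds a function $\Psi$ with the following properties.*

*(H1) For each $t\le km$, on the $t$-blind pairs $\Psi$ is given by a formula involving only hidden vectors of rank at most $t$.*

*(H2) If $(x,p)\in\Omega$ and $b_k(x)=0$, then $\mathrm{gap}(x,p)\ge\gamma/4$.*

*Let $I=k(2m+1)$ and $n\ge I+48kmI/\omega^2$. Then for every randomized method making fewer than $km$ queries there is a system for which the output has gap at least $\gamma/4$ with probability at least $2/3$.*

*Proof.* Choose the system uniformly at random, and regard the output as one more query. Consider an auxiliary run in which the $t$-th query is answered by the formula of (H1) and its gradient, and by zero wherever these are undefined.

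In this run the $t$-th query depends only on the randomness of the method and on the hidden vectors of rank less than $t$. Given these data, each remaining hidden vector is uniform on the unit sphere of a subspace of dimension at least $n-I$. By Chebyshev's inequality, its inner product with a fixed vector of norm at most 2 reaches $\omega$ in absolute value with probability at most $4/(\omega^2(n-I))$.

There are at most $4kmI$ such inner products. So with probability at least $2/3$, the $t$-th query is $t$-blind for every $t$. The set of $t$-blind pairs is open, and therefore on this event the auxiliary run coincides with the true one. By Lemma 4(c), the output has $b_k(x)=0$. Apply (H2) and average over the system. □

The functions constructed below are 54-Lipschitz in each variable, and $\mathrm{diam}\,\Omega\le3$. To obtain prescribed values $G,D$, we pass to

$$\frac{GD}{162}\,\Psi(3v/D,\,3w/D)\quad\text{on the set}\quad\frac D3\,\Omega.\tag{22}$$

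Accuracy $\varepsilon$ for (22) corresponds to accuracy $162/Q$ for $\Psi$. For $Q>3$ the scaled set $U$ contains the required neighborhood. A point with gap at least $\gamma/4$ does not correspond to an $\varepsilon$-solution provided that

$$\gamma>648/Q.\tag{23}$$

## 7. Lower estimate for saddle-point potentials

We first show that Theorem 1 is sharp.

**THEOREM 3.** *Let $Q\ge Q_0$. For every randomized method making at most $cQ^4$ queries there is a problem on which it fails to return an $\varepsilon$-solution with probability at least $2/3$. The problem is posed on a product of two balls of dimension polynomial in $Q$. It satisfies (A1), (A2) and (5), and $\Psi$ is convex in $w$.*

*Proof.* Take $k=m=\lfloor(Q/1000)^2\rfloor$, so that (23) holds. Put $\rho=\gamma/(2\sqrt k)=\gamma^2/\sqrt2$. Then $\omega\le\sigma\le\rho/8$. With the convention $b_0=\rho$, define for $1\le i\le k$

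$$\psi_i(v)=\big(\varphi_i(x)+\gamma\langle a_i,p\rangle\big)_+,\qquad h_i(x)=\frac4\rho\min\big\{b_{i-1}(x),\,(\rho/2-b_i(x))_+\big\}.$$

Let $\hat h$ be the projection of $h=(h_1,\dots,h_k)$ onto the unit ball. Put $f(v)=\sqrt{|\psi(v)|^2+\sigma^2}-\sigma$ and

$$\Psi(v,w)=f(w)-f(v)-\frac\gamma2\sum_{i=1}^k\hat h_i(x)\langle a_i,y-p\rangle.\tag{24}$$

The function $f$ is nonnegative, convex, continuously differentiable and $\sqrt2$-Lipschitz. The map $\hat h$ is Lipschitz with constant $(4\sqrt2/\rho)\cdot2\gamma=16/\gamma$. Since $|y-p|<4$, condition (A1) holds with constant 54. The function (24) is convex in $w$ and satisfies (A2).

In the situation of Lemma 4(c), both $\psi_l$ and $h_l$ vanish for $l>i$ on $t$-blind pairs. This gives (H1).

For $\theta\in\mathbb R^k$ put $w(\theta)=(\sum\theta_ie_i,\sum\theta_ia_i)$. By Lemma 4(b), $f(w(\theta))=0$. Let $\theta_i^*=1/(2\sqrt k)$ and $v^*=w(\theta^*)$. At $v^*$ we have $b_i=\rho-\omega\ge\rho/2$ for $1\le i\le k$, so $h=0$. Thus $\Psi(v^*,w)=f(w)\ge0$.

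Next,

$$\Psi(v,v^*)=-f(v)+\frac12\sum_i\hat h_i(x)\big(\gamma\langle a_i,p\rangle-\rho\big).$$

If $\hat h_i(x)>0$, then $b_i(x)<\rho/2$, and (21) gives $\varphi_i(x)\ge-3\rho/4$. Hence

$$\gamma\langle a_i,p\rangle-\rho\le\psi_i(v)-\rho/4.$$

If $|\psi(v)|\le\rho/4$, all terms of the sum are nonpositive. Otherwise the sum is at most $|\psi(v)|$, while $f(v)\ge|\psi(v)|-\sigma\ge|\psi(v)|/2$. In both cases $\Psi(v,v^*)\le0$, which proves (5).

Finally, let $b_k(x)=0$. The first index $i$ with $b_i(x)<\rho/4$ has $h_i(x)\ge1$, so $|\hat h(x)|=1$. The point $w=w(\theta^*+\hat h(x)/2)$ lies in $\Omega$, and

$$\Psi(v,w)=\Psi(v,v^*)-\gamma/4\le-\gamma/4.$$

This is (H2). Lemma 5 applies with $km=k^2$, which is of order $Q^4$. □

## 8. Lower estimate for skew-symmetric functions

Skew-symmetry constrains every pair of points, so a different construction is needed. We start from a convex-concave function $L$ in which the blocks are uncovered one after another. Before the last block is reached, its duality gap may be as small as order $\gamma^2$. However, an improvement of order $\gamma M$ can always be certified by a convex function whose gradient in all variables is of order $M$. Division by $M$ gives a gap of order $\gamma$ with a bounded Lipschitz constant. Pseudo-convexity allows us to do this on the negative level sets alone, which preserves (4).

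**THEOREM 4.** *Let $Q\ge Q_0$. For every randomized method making at most $cQ^3$ queries there is a problem on which it fails to return an $\varepsilon$-solution with probability at least $2/3$. The problem is posed on a product of two balls of dimension polynomial in $Q$. It satisfies (A1), (A2) and the skew-symmetry condition (4). Moreover, its gradient-restriction is monotone and $\eta\ge G/Q^2$.*

*Proof.* Take $k=\lfloor Q/4000\rfloor$ and $m=18k^2$. Then $\gamma=1/(6k)$, and (23) holds.

*Step 1. A convex-concave function.* Put

$$\Sigma=\Big\{\lambda\in\mathbb R_+^k\ \Big|\ \sum_l\lambda_l=k^{-1/2}\Big\},\qquad A\lambda=\sum_l\mu_la_l,\quad\mu_l=\sum_{j\ge l}\lambda_j.$$

Since $\lambda_l=\mu_l-\mu_{l+1}$, we have $|\lambda|\le2|A\lambda|$ for all $\lambda\in\mathbb R^k$. On $\Sigma$ we have $1/k\le|\lambda|\le1$ and $|A\lambda|\le1$. For $\xi\in\mathbb R^k$ define

$$R(\xi,p)=\max_{\lambda\in\Sigma}\Big\{\sum_l\lambda_l(\xi_l-\omega l)-\frac12|p-A\lambda|^2\Big\}.\tag{25}$$

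The maximizer $\lambda(\xi,p)$ is unique. The function $R$ is convex and nondecreasing in $\xi$, concave in $p$, and continuously differentiable, with

$$\nabla_\xi R=\lambda(\xi,p),\qquad\nabla_pR=A\lambda(\xi,p)-p.$$

Adding the optimality conditions for two sets of data gives $|A\Delta\lambda|^2\le\langle\Delta\xi,\Delta\lambda\rangle+\langle\Delta p,A\Delta\lambda\rangle$, where $\Delta$ denotes an increment. Hence

$$\tfrac12|\Delta\lambda|\le|A\Delta\lambda|\le2|\Delta\xi|+|\Delta p|.\tag{26}$$

The function $L(x,p)=R(\varphi(x),p)$ is convex-concave and continuously differentiable. With $\mathbf 1=(1,\dots,1)$, put

$$K(v,w)=L(z,p)-L(x,y),\qquad\bar K(v,w)=L(z,p)-R(-b(x)-\sigma\mathbf 1,\,y).\tag{27}$$

Both functions are convex and continuously differentiable in $w$. We have $K(v,w)=-K(w,v)$, and $\bar K\ge K$ by (21). On $U\times U$ both functions are 1-Lipschitz in $x$ and in $z$, and 3-Lipschitz in $p$ and in $y$. Hence both are 5-Lipschitz.

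Finally, put

$$\lambda^*=\lambda(0,p),\qquad d=|p-A\lambda^*|,\qquad M=M(p)=|\lambda^*|+d.$$

Then $M\ge1/k=6\gamma$, and $M$ is 4-Lipschitz by (26).

*Step 2. The later blocks remain hidden.* Suppose that $\xi_l\le\xi_i$ and $|\langle a_l,p\rangle|<\omega$ for all $l>i$. In (25), move all the mass of $\lambda$ from the indices $l>i$ to the index $i$. This sets $\mu_l=0$ for $l>i$ and leaves the other $\mu_l$ unchanged.

The linear part of (25) increases by at least $\omega\sum_{l>i}(l-i)\lambda_l=\omega\sum_{l>i}\mu_l$. The quadratic part changes by $\sum_{l>i}(\mu_l^2/2-\mu_l\langle a_l,p\rangle)$. The total gain is at least $\sum_{l>i}\mu_l^2/2$. Therefore the maximizer is supported on $\{1,\dots,i\}$.

Let $(v,w)$ be $t$-blind, with $(i-1)m<t\le im$. By Lemma 4(c), the preceding argument applies to each of the vectors $\xi=\varphi(x)$, $\varphi(z)$, $-b(x)-\sigma\mathbf 1$ and $0$, and to both $p$ and $y$. So on such pairs $K$, $\bar K$ and $M$ are given by formulas involving only hidden vectors of rank at most $t$.

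*Step 3. The gradient of $\bar K$ is small where $\bar K\le0$.* Let $\lambda=\lambda(\varphi(z),p)$ and $\lambda'=\lambda(-b(x)-\sigma\mathbf 1,y)$. Compare $\lambda$ with $\lambda^*$ in (25), using strong concavity, (21) and $\omega k\le\sigma$. We obtain

$$L(z,p)\ge-|\lambda^*|\,|b(z)|-2\sigma-\tfrac12d^2+\tfrac12|A(\lambda-\lambda^*)|^2.$$

Here $|b(z)|\le4\gamma\le2M/3$, $d\le M$ and $2\sigma\le M^2/3$. So the first three terms add up to at least $-M^2$. Also $-R(-b(x)-\sigma\mathbf 1,y)\ge\frac12|y-A\lambda'|^2$. Consequently

$$\bar K\ge-M^2+\tfrac12|A(\lambda-\lambda^*)|^2+\tfrac12|y-A\lambda'|^2.\tag{28}$$

If $\bar K\le0$, both norms in (28) are at most $\sqrt2M$. At such a point, wherever the derivatives exist,

$$|\nabla_z\bar K|\le|\lambda|\le4M,\qquad|\nabla_p\bar K|=|A\lambda-p|\le3M,$$

$$|\nabla_y\bar K|=|y-A\lambda'|\le2M,\qquad|\nabla_x\bar K|\le2\gamma|\lambda'|\le M.$$

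Thus the full gradient satisfies

$$|\nabla\bar K|\le10M\quad\text{whenever}\quad\bar K\le0.\tag{29}$$

*Step 4. An improving point.* Let $v=(x,p)\in\Omega$ and $b_k(x)=0$. Put $\theta=\lambda^*/|\lambda^*|$, and choose $w=(z,y)\in\Omega$ with

$$z=\sum_l\theta_le_l,\qquad y=k^{-1/2}\sum_la_l.$$

Placing all the mass at the index $k$ in (25) gives $R(-b(x)-\sigma\mathbf 1,y)\ge-2\sigma$. By (26), $\nabla_\xi R$ is 4-Lipschitz in $\xi$. Together with Lemma 4(b) and $R(0,p)\le-d^2/2$, this gives

$$L(z,p)\le R(-\gamma\theta,p)\le-\tfrac12d^2-\gamma|\lambda^*|+2\gamma^2\le-\gamma M+\tfrac52\gamma^2.$$

Since $M\ge6\gamma$, we conclude that

$$\bar K(v,w)\le-\gamma M+3\gamma^2\le-\gamma M/2.\tag{30}$$

*Step 5. Definition of $\Psi$.* Fix a nonincreasing continuously differentiable function $\beta$ with $\beta(s)=1$ for $s\le-2\sigma$ and $\beta(s)=0$ for $s\ge-\sigma$. For $s<\sigma$ put $\Gamma(s)=\sigma s/(\sigma-s)$ and

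$$E(s;v,w)=(1-\beta(s))K(v,w)+\beta(s)\bar K(v,w)+M(p)\int_s^0\beta(\tau)\,d\tau-\Gamma(s).\tag{31}$$

Since $\bar K\ge K$,

$$-\partial_sE\ge M\beta(s)+\Gamma'(s)>0,\qquad\Gamma'(s)=\frac{\sigma^2}{(\sigma-s)^2}.\tag{32}$$

Moreover, $E\to+\infty$ as $s\to-\infty$, and $E\to-\infty$ as $s\to\sigma$. We define $\Psi(v,w)$ to be the unique root $s$ of $E(s;v,w)=0$.

*Step 6. Pseudo-convexity and skew-symmetry.* By the implicit function theorem, $\nabla_w\Psi=\nabla_wE/(-\partial_sE)$, and this gradient is continuous. Suppose that $\Psi(v,w')<s=\Psi(v,w)$. Then $E(s;v,w')<0=E(s;v,w)$. Since $E(s;v,\cdot)$ is convex, $\langle\nabla_wE(s;v,w),w'-w\rangle<0$. This proves (A2).

For $|s|<\sigma$ we have $E=K-\Gamma(s)$. Since $K(v,v)=0$ and $\Gamma'(0)=1$, it follows that

$$\Psi(v,v)=0,\qquad F(v)=\nabla_wK(v,w)|_{w=v}=\big(\nabla_xL(x,p),-\nabla_pL(x,p)\big).$$

This operator is monotone because $L$ is convex-concave.

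If $s=\Psi(v,w)>0$, then $K(v,w)=\Gamma(s)$, and

$$E(-s;w,v)=-\Gamma(s)-\Gamma(-s)=-\frac{2\sigma s^2}{\sigma^2-s^2}<0.$$

Thus $\Psi(w,v)<-s$. If neither $\Psi(v,w)$ nor $\Psi(w,v)$ is positive, there is nothing to check. This proves (4).

*Step 7. The Lipschitz constant.* The root of (31) is locally a continuously differentiable function of the triple $(K,\bar K,M)$. Hence $\Psi$ is locally Lipschitz. By (32), almost everywhere, with $s=\Psi(v,w)$,

$$|\nabla\Psi|\le\frac{(1-\beta(s))|\nabla K|+\beta(s)|\nabla\bar K|+4\int_s^0\beta}{M\beta(s)+\Gamma'(s)}.$$

If $s\ge-2\sigma$, the numerator is at most $5+8\sigma\le6$ and the denominator is at least $1/9$.

If $s<-2\sigma$, then $\beta(s)=1$ and

$$\bar K=\Gamma(s)-M\int_s^0\beta\le-M\int_s^0\beta<0.$$

Now (28) gives $\int_s^0\beta\le M$. By (29), the numerator is at most $14M$, while the denominator is at least $M$.

In both cases $|\nabla\Psi|\le54$. The set $U\times U$ is convex, so (A1) holds with constant 54.

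*Step 8. The gap and the flatness parameter.* Property (H1) follows from Step 2. For the pair in Step 4, inequality (30) and the bound $\Gamma>-\sigma$ give

$$E(-\gamma/4;v,w)\le\bar K+\gamma M/4+\sigma\le-\gamma M/4+\sigma<0.$$

Hence $\Psi(v,w)<-\gamma/4$, which is (H2). Lemma 5 applies with $km=18k^3$, which is of order $Q^3$.

It remains to estimate $\eta$. Let $v,w\in\Omega$ and $s=\Psi(v,w)<0$. Convexity of $K(v,\cdot)$ and (31) yield

$$-3|F(v)|\le K(v,w)\le\Gamma(s)\le-\tfrac12\min\{\sigma,|s|\}.$$

Thus $|F(v)|\ge\frac16\min\{\sigma,\mathrm{gap}(v)\}$. After the scaling (22), we obtain from (23)

$$\frac\eta G\ge\frac1{324}\min\Big\{\frac{648^2}{12Q^2},\ \frac{162}{4Q}\Big\}\ge\frac1{Q^2}$$

for $Q\ge Q_0$. □

## 9. Conclusion

For Lipschitz equilibrium problems that are pseudo-convex in the second variable, the saddle property (5) guarantees a dimension-free polynomial estimate of the gap. Its exact order is $Q^4$, and convexity in the second variable does not improve it.

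Under skew-symmetry, convexity matters. Replacing it by pseudo-convexity raises the exponent from 2 to at least 3, an effect that does not occur in minimization. For monotone gradient-restrictions the exponent 3 is attained, up to powers of $\ln Q$ and a factor $\ln(QG/\eta)$.

Two questions are not settled here. For the whole class of skew-symmetric pseudo-convex functions we have shown only that the exponent lies between 3 and 4. We also do not know whether the dependence on $\eta$ can be removed from Theorem 2.
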